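# An elementary proof of the generalization error bound for the 𝒰-SGD family

Claude

*Autonomous unpublished manuscript*

Chen, Mo and Yang (2025) bounded the generalization error of 𝒰-SGD, a family of stochastic gradient methods with non-Gaussian noise, by showing that its limiting parameter distribution is nearly Gaussian. We prove their inequality without any approximate normality. Apart from its bounded support, the proof uses only the mean of the limiting distribution and the trace of its covariance. The main tools are Taylor's formula and Hoeffding's inequality. The resulting bound is smaller, needs no assumption on how the covariance fluctuates with the sample, and has an explicit constant that does not depend on the dimension. The same argument gives a finite-time bound for degenerate Hessians.

**Keywords:** stochastic gradient descent, generalization bound, PAC-Bayes, Hoeffding's inequality.

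## 1. Introduction

Stochastic gradient descent (SGD) with a constant learning rate settles into a distribution over parameters. PAC-Bayesian theory (McAllester, 1999) bounds the generalization error of such a distribution through its KL-divergence from a prior. When the gradient noise is not Gaussian, the limiting distribution may be singular, and its divergence from a Gaussian prior is then infinite.

Chen, Mo and Yang (2025), cited below as CMY, address this by passing to the Gaussian with the same mean and covariance. Their main result is their Proposition 2. Its proof combines the Berry–Esseen theorem, a Wasserstein estimate for truncated laws, a tail estimate, a uniform Lipschitz estimate, McAllester's theorem, and an eigenvalue analysis of the divergence between Gaussians with different covariances.

It is enough to match the mean. For a smooth loss, the first-order Taylor terms then cancel, and the remaining error is proportional to the variances, which are of the order of the learning rate. We may therefore give the comparison Gaussian *the covariance of the prior*. This removes both the central limit argument and the comparison of covariances.

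**Contributions.**

- We prove Proposition 2 of CMY, with its stated right-hand side, from three short lemmas. None of their results is used, and the PAC-Bayesian step is proved as well.
- The proof gives more (Proposition 1). Their Assumption 3 and the term it contributes disappear, and their unspecified constant becomes an explicit function of the smoothness of the loss and the diameter of the parameter space.
- Changing only the variance estimate handles degenerate Hessians (Proposition 2). There the constant depends on the dimension, and we show that it must (Example 1).

**Related work.** The Gaussian model of constant-step SGD and its use in PAC-Bayesian bounds appear in (Mandt *et al.*, 2017; He *et al.*, 2019). Wang *et al.* (2026) give quantitative Gaussian approximations by Stein's method. We know of no other proof of the CMY inequality.

Our ingredients have precedents. Langford and Caruana (2002) applied PAC-Bayesian bounds to Gaussian perturbations of trained weights, and Neu *et al.* (2021) analyzed SGD through perturbations present only in the proof. Two works are closest to our Lemma 2. Zhang *et al.* (2024) combine Gaussians of equal covariance with a Taylor expansion and a covering argument for Lipschitz Hessians. Lemire Paquin *et al.* (2026) control the generalization gap of the difference between a loss and its Gaussian average. Both compare a Gaussian with its own mean, whereas we compare it with an arbitrary law having that mean. Lemma 3 views SGD as an iterated function system, as do Camuto *et al.* (2021), and uses the classical fact that an invariant set contains the fixed points of the contractions (Hutchinson, 1981). Our contribution is to show that these devices already give the CMY inequality.

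## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm. The sample $\mathcal S=(z_1,\dots,z_n)$, $n\ge2$, consists of independent copies of a data point $z$. The loss of a parameter $\theta\in\mathbb R^p$ is $\ell(\theta,z)\in[0,1]$. The generalization gap is

$$G(\theta)=L(\theta)-L_{\mathcal S}(\theta)=\mathbb E_z\ell(\theta,z)-\frac1n\sum_{i=1}^n\ell(\theta,z_i),$$

and $G(P)=\int G\,\mathrm dP$ for a distribution $P$.

**Assumption 1.** The parameter space $\Theta\subset\mathbb R^p$ is compact, with diameter at most $D$. The loss is smooth: each $\ell(\cdot,z)$ is $C^2$, and its Hessian has operator norm at most $\beta$.

We use two inequalities of Hoeffding (1963). Suppose $Y$ is the difference between the expectation and the average of $n$ i.i.d. variables with values in an interval of length $w$. Then, for $s\in\mathbb R$ and $\tau>0$,

$$\mathbb Ee^{sY}\le e^{s^2w^2/(8n)},\qquad \mathbb P(|Y|>\tau w)\le2e^{-2n\tau^2}.\tag{1}$$

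**𝒰-SGD family.** Let $\theta^*_{\mathcal S}\in\Theta$ be the empirical optimum and $H_{\mathcal S}=\nabla^2L_{\mathcal S}(\theta^*_{\mathcal S})$. With learning rate $\alpha$ and gradient noise $u_t$, the update is

$$\theta_{t+1}-\theta^*_{\mathcal S}=(I-\alpha H_{\mathcal S})(\theta_t-\theta^*_{\mathcal S})+\alpha u_t.\tag{2}$$

**Assumption 2.** Given $\mathcal S$, the iterates lie in $\Theta$, the variables $\theta_0,u_0,u_1,\dots$ are independent, and $\mathbb E\|u_t\|_\infty^3\le\Gamma$ for a constant $\Gamma$.

In particular, $\mathbb E|u_t|^2\le\sigma^2$, where $\sigma=\sqrt p\,\Gamma^{1/3}$.

**Remark 1.** These assumptions spell out the setting of CMY, part of which appears outside their numbered assumptions. Their parameter distributions are distributions over $\Theta$ (their Section 2), and $\Theta$ is compact (their Section 5.2). Independence is stated in their Remark 2 and used in their Section 5.1. Example 1 shows that their inequality is false if it is simply omitted. Our moment condition is weaker than their bound $\|u_t\|_\infty^3\le\Gamma$.

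CMY call the loss smooth without quantifying this, and we take the word in its usual sense of $\beta$-smoothness. A Hessian bound on a neighbourhood of $\Theta$ would suffice, since multiplying $\ell$ by a smooth cutoff affects our results only through $\beta$.

## 3. Generalization bound of 𝒰-SGD

Let $\Sigma_{\mathcal S}$ be the covariance, given $\mathcal S$, of the parameter distribution under study. As in CMY, $\Sigma=\mathbb E_{\mathcal S}\Sigma_{\mathcal S}$ is positive definite, and $\theta^*$ is a point that does not depend on $\mathcal S$. Note that $\operatorname{tr}\Sigma\le D^2$. All confidence parameters lie in $(0,1)$. Put

$$Q_m=N(m,\Sigma),\qquad \Delta(m)=\tfrac12(m-\theta^*)^\top\Sigma^{-1}(m-\theta^*).$$

The remainder in the CMY bound has the form

$$\Psi(\varepsilon)=\varepsilon\,(K+K^{-1}),\qquad K=\Big(2\log\frac{\sqrt{2/\pi}\,p}{\varepsilon}\Big)^{1/2}.$$

We set $\Psi(\varepsilon)=\infty$ when the logarithm is not positive, since their formula is then undefined. Clearly $\Psi(\varepsilon)\ge2\varepsilon$. Also, $\Psi$ is nondecreasing, because $\Psi'(\varepsilon)=K+K^{-3}$ wherever $\Psi$ is finite. Our constant is

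$$C=5\beta D\sqrt\kappa,\qquad\kappa=1+\log(1+26\beta D^2).$$

The argument has three steps, whose proofs are in Section 4.

1. Bound $G(Q_m)$ simultaneously for all $m$ (Lemma 1).
2. Compare $Q_m$ with any distribution of mean $m$ and small variance (Lemma 2).
3. Show that 𝒰-SGD has small variance (Lemma 3).

### 3.1. Generalization bound for a non-degenerate Hessian

The first two lemmas do not involve the dynamics. The first is a special case of the PAC-Bayesian inequality (McAllester, 1999; Maurer, 2004).

**Lemma 1.** (Gaussian shifts) *With probability at least $1-\delta$, for all $m\in\mathbb R^p$,*

$$|G(Q_m)|\le\sqrt{\frac{\log(\sqrt n/\delta)+\Delta(m)}{2n-2}}.$$

**Lemma 2.** (Matching the mean) *Let Assumption 1 hold, and fix $a>0$ with $\operatorname{tr}\Sigma\le aD$. With probability at least $1-\delta$, every distribution $P$ on $\Theta$ with $\operatorname{tr}\operatorname{Cov}(P)\le aD$ satisfies*

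$$|G(P)-G(Q_m)|\le\Psi(\varepsilon),\qquad\varepsilon=\frac{2Ca\sqrt p}{3\sqrt{n\delta}},$$

*where $m$ is the mean of $P$.*

The next assumption collects the step-size and asymptotic unbiasedness conditions of CMY, together with the existence of the objects appearing in their inequality.

**Assumption 3.** Given $\mathcal S$, we have $0\prec\alpha H_{\mathcal S}\prec I$ and $\mathbb E\theta_t\to\theta^*_{\mathcal S}$. The iterates have a limiting distribution $P(\alpha)$, with nonsingular covariance $\Sigma_{\mathcal S}$.

**Lemma 3.** (Variance bound) *Under Assumptions 1–3, $P(\alpha)$ has mean $\theta^*_{\mathcal S}$ and*

$$\operatorname{tr}\Sigma_{\mathcal S}\le\min\Big\{\alpha\sigma D,\ \frac{\alpha\sigma^2}{\lambda_{\min}(H_{\mathcal S})}\Big\}.$$

The three lemmas give the main result.

**Proposition 1.** (Generalization error bound of 𝒰-SGD) *Let Assumptions 1–3 hold, and put*

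$$\varepsilon_0=\frac{2C\alpha p\,\Gamma^{1/3}}{3\sqrt{n\delta_3}},\qquad\varepsilon_{\mathcal S}=\frac{2\alpha^2C\,\Gamma\operatorname{tr}(\Sigma_{\mathcal S}^{-1})}{3\lambda_{\min}(H_{\mathcal S})\sqrt{n\delta_3}}.$$

*Then $\Psi(\varepsilon_0)\le\Psi(\varepsilon_{\mathcal S})$ for every $\mathcal S$. With probability at least $1-\delta_2-\delta_3$,*

$$|L(P(\alpha))-L_{\mathcal S}(P(\alpha))|\le\sqrt{\frac{\log(\sqrt n/\delta_2)+\Delta(\theta^*_{\mathcal S})}{2n-2}}+\Psi(\varepsilon_0).\tag{3}$$

**Remark 2.** (*Comparison with existing work*) CMY also assume that $\lambda_{\min}(\Sigma^{-1}\Sigma_{\mathcal S})\ge\lambda_*>0$ and $\mathbb E\|\Sigma^{-1}\Sigma_{\mathcal S}-I\|_F^2\le M$. Their Proposition 2 states that, with probability at least $1-\delta_1-\delta_2-\delta_3$, the left-hand side of (3) is at most

$$\sqrt{\frac{\frac{1+\delta_1^{-1}}2\max\big\{\frac{-\log\lambda_*+\lambda_*-1}{1-\lambda_*},1\big\}M+\log(n/\delta_2)+\Delta(\theta^*_{\mathcal S})}{2n-2}}+\Psi(\varepsilon_{\mathcal S}),\tag{4}$$

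for some $C$ independent of the confidence parameters and of the limiting parameter. Inequality (3) implies this term by term.

Our $C$ depends only on $\beta$ and $D$. It differs from the value suggested in their Section 5.2, which comes from applying a pointwise Chebyshev bound to a supremum over $\Theta$. We do not rely on that step.

### 3.2. Generalization bound for a degenerate Hessian

When $H_{\mathcal S}$ is singular, CMY stop at a finite time $T$ and allow a varying learning rate. Lemmas 1 and 2 apply unchanged, so only the variance has to be estimated again.

**Proposition 2.** *Run (2) from a fixed $\theta_0$ with deterministic rates $\alpha_t>0$, and let $\bar\alpha=\max_{t<T}\alpha_t$. Suppose that Assumptions 1 and 2 hold and $0\preceq\bar\alpha H_{\mathcal S}\preceq I$. Let $P_T$ be the law of $\theta_T$ given $\mathcal S$, with mean $m_T$ and covariance $\Sigma_{\mathcal S}$. With probability at least $1-\delta_2-\delta_3$,*

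$$|G(P_T)|\le\sqrt{\frac{\log(\sqrt n/\delta_2)+\Delta(m_T)}{2n-2}}+\Psi\Big(\frac{2C\bar\alpha p^2\Gamma^{1/3}}{3\sqrt{n\delta_3}}\Big).\tag{5}$$

**Remark 3.** (*Comparison with existing work*) In this setting CMY also centre their Gaussian at $m_T$. Their Lemma 4 has the remainder $\Psi(2C'\rho/\sqrt{n\delta_3})$, where

$$\rho=\frac{\bar\alpha\Gamma}{3\tilde\lambda}+\frac{\sum_t\alpha_t^3}{\sum_t\alpha_t^2}$$

and $\tilde\lambda\le\beta$ is the least nonzero eigenvalue of $H_{\mathcal S}$. Since $\rho\ge\bar\alpha\Gamma/(3\beta)$, inequality (5) gives that remainder with $C'=C\beta p^2\Gamma^{-2/3}$. This constant depends on $p$ and on the noise. So does theirs, which absorbs a sum of $p$ noise-dependent terms at the end of their Section 5.4.

The display in their Proposition 4 differs from what their Lemma 4 yields. In particular, it lacks the prefactor $\rho$, so its remainder is at least $4C'\Gamma/\sqrt{n\delta_3}$ however small the rates are. Read literally, it needs no dynamics. For a bounded loss that is uniformly Lipschitz on a bounded $\Theta\subset\mathbb R^p$, one has $\mathbb E\sup_\Theta|G|\le B/\sqrt n$ with $B$ independent of $n$ (van der Vaart, 1998, Example 19.7 and Corollary 19.35). The bounded differences inequality then gives $\sup_\Theta|G|\le(B+1)/\sqrt{n\delta_3}$ with probability at least $1-\delta_3$.

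The following example explains two features of our statements. It is not used in the proofs.

**Example 1.** (*The roles of independence and dimension*) Let $z$ be uniform on $\{1,\dots,2n\}$, let $p=100n$, and let $\Theta$ be the unit ball. Take $\delta_1=\delta_2=\delta_3=1/4$.

For each $J\subset\{1,\dots,2n\}$, let $V_J$ be an independent uniform rotation of $\{\pm e_1,\dots,\pm e_p\}$. Two independent uniform unit vectors have inner product above $1/2$ with probability at most $e^{-p/8}$ (Ball, 1997, Lemma 2.2). Since $(2p4^n)^2e^{-p/8}<1$, we can fix rotations for which all these points are at mutual distance at least $1$.

Using radial bumps of radius $1/2$, construct a loss with values in $[1/4,3/4]$ as follows. Near the origin it equals $1/4+|\theta|^2/2$. On $V_J$ it equals $1/4$ if $z\in J$ and $3/4$ otherwise. The bumps do not overlap, so $\beta$ is an absolute constant.

Take $\theta_0=\theta^*=\theta^*_{\mathcal S}=0$, so that $H_{\mathcal S}=I$. Let $J$ be the set of observed values, and let $v$ be uniform on $V_J$. For every sample, the law of $v$ has mean $0$, covariance $I/p$ and gap at least $1/4$. For this law $\Delta=0$, and $M$ can be arbitrarily small.

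1. Take the dependent noise $u_t=v$ for all $t$. Then $\theta_t=(1-(1-\alpha)^t)v\to v$, and all assumptions except independence hold. For $n=100$ and any fixed $C$, expression (4) tends to $\sqrt{\log(400)/198}<1/4$ as $\alpha,M\to0$. Thus independence cannot simply be omitted.
2. Take $T=1$, $\alpha_0=1/2$, $u_0=2v$ and $\Gamma=8$, so that $\theta_1=v$. For $C'\le\sqrt n$, either form of the finite-time bound in Remark 3 is $\mathcal O((1+C')\sqrt{\log n/n})$. Hence $C'$ must grow at least like $\sqrt{p/\log p}$, even with $\beta$, $D$ and $\Gamma$ fixed. ♦

## 4. Proof of propositions

### 4.1. Proof of Lemma 1

We use the standard Gaussian linearization of a square (see Wainwright, 2019, Theorem 2.6). Let $Z\sim N(0,1)$ be independent of $\mathcal S$. For fixed $\theta$, (1) gives

$$\mathbb E_{\mathcal S}\,e^{2(n-1)G(\theta)^2}=\mathbb E_Z\mathbb E_{\mathcal S}\,e^{2\sqrt{n-1}\,ZG(\theta)}\le\mathbb E_Z\,e^{(n-1)Z^2/(2n)}=\sqrt n.$$

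By Fubini's theorem and Markov's inequality, $\int e^{2(n-1)G^2}\mathrm dQ_{\theta^*}\le\sqrt n/\delta$ with probability at least $1-\delta$.

The function $h_m=\log(\mathrm dQ_m/\mathrm dQ_{\theta^*})$ is affine, so its $Q_m$-mean is $h_m(m)=\Delta(m)$. On the event above, Jensen's inequality gives, for every $m$,

$$\log\frac{\sqrt n}\delta\ge\log\int e^{2(n-1)G^2-h_m}\,\mathrm dQ_m\ge2(n-1)G(Q_m)^2-\Delta(m).\qquad\blacksquare$$

### 4.2. Proof of Lemma 2

We may assume that $\Psi(\varepsilon)<\infty$. We may also replace $\Theta$ by its convex hull, which has the same diameter. With $\xi\sim N(0,\Sigma)$ and $m,\theta\in\Theta$, put

$$F_z(m,\theta)=\ell(\theta,z)-\nabla\ell(m,z)^\top(\theta-m)-\mathbb E_\xi\ell(m+\xi,z),\qquad F=\mathbb E_zF_z-\frac1n\sum_{i=1}^nF_{z_i}.$$

If $P$ has mean $m$, the linear term integrates to zero, and therefore

$$G(P)-G(Q_m)=\int F(m,\theta)\,\mathrm dP(\theta).\tag{6}$$

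Taylor's formula at $m$, applied to $\ell(\theta,z)$ and to $\ell(m+\xi,z)$, gives

$$|F_z|\le w/2,\qquad w(m,\theta)=\beta\big(|\theta-m|^2+\operatorname{tr}\Sigma\big).$$

Since $\mathbb E|\xi|\le D$, we also have

$$\begin{aligned}|\nabla_\theta F_z|&=|\nabla\ell(\theta,z)-\nabla\ell(m,z)|\le\beta D,\\|\nabla_mF_z|&=|\nabla^2\ell(m,z)(m-\theta)+\nabla\ell(m,z)-\mathbb E_\xi\nabla\ell(m+\xi,z)|\le2\beta D.\end{aligned}$$

By the usual volume comparison, $\Theta$ contains an $\varepsilon/(10\beta D)$-net of size $N\le(1+20\beta D^2/\varepsilon)^p$. Define $\tau>0$ by $2n\tau^2=\log(2N^2/\delta)$. By (1) and a union bound, with probability at least $1-\delta$ we have $|F|\le\tau w$ at all $N^2$ pairs of net points. On this event,

$$|F|\le\tau w+\varepsilon\quad\text{on }\Theta\times\Theta.$$

Indeed, if $\tau>1$, this follows from $|F|\le w$. If $\tau\le1$, it follows because $|F|-\tau w$ is $4\beta D$-Lipschitz in $\theta$ and $6\beta D$-Lipschitz in $m$. Substituting in (6) yields

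$$|G(P)-G(Q_m)|\le2\beta aD\,\tau+\varepsilon.\tag{7}$$

It remains to express (7) through $\Psi$. The definition of $K$ gives $20/\varepsilon\le26e^{K^2/2}$, so $\log N\le p(\kappa-1+K^2/2)$. Using $\log(2/\delta)\le1/\delta$ and $\kappa\ge1$, we obtain

$$2n\tau^2\le\frac1\delta+p(2\kappa-2+K^2)\le\frac{p\kappa}\delta(K+K^{-1})^2.$$

Consequently,

$$2\beta aD\,\tau\le\frac{3\sqrt{2\kappa}\,\beta D}{2C}\,\Psi(\varepsilon)\le\frac12\Psi(\varepsilon).$$

Since also $\varepsilon\le\frac12\Psi(\varepsilon)$, the lemma follows from (7). $\blacksquare$

### 4.3. Proof of Lemma 3

Fix $\mathcal S$, write $H=H_{\mathcal S}$, and let $x$ have the limiting law of $\theta_t-\theta^*_{\mathcal S}$. Then $|x|\le D$, and $\mathbb Ex=0$ because the iterates are bounded.

Since $\mathbb E|u_t|^2\le\sigma^2$, a subsequence of $(u_t)$ converges in law to some $u$ with $\mathbb E|u|^2\le\sigma^2$. As $u_t$ is independent of $\theta_t$, passing to the limit in (2) gives

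$$x\overset{\text{law}}=(I-\alpha H)x+\alpha u,\qquad u\text{ independent of }x.\tag{8}$$

Take second moments in an orthonormal eigenbasis of $H$, with eigenvalues $\lambda_i<1/\alpha$. This gives

$$\operatorname{tr}\Sigma_{\mathcal S}=\sum_{i=1}^p\frac{\alpha\,\mathbb E\,u[i]^2}{\lambda_i(2-\alpha\lambda_i)}\le\alpha\,\mathbb E\big[u^\top H^{-1}u\big].\tag{9}$$

The right-hand side is at most $\alpha\sigma^2/\lambda_{\min}(H)$, which is the second bound.

For the first, let $v$ lie in the support of $u$. By (8), the contraction $y\mapsto(I-\alpha H)y+\alpha v$ maps the support of $x$ into itself. That support is closed, so it contains the fixed point $H^{-1}v$. Hence $|H^{-1}u|\le D$ almost surely, and the right-hand side of (9) is at most $\alpha D\,\mathbb E|u|\le\alpha\sigma D$. $\blacksquare$

### 4.4. Proof of Proposition 1

By Lemma 3, $\operatorname{tr}\Sigma_{\mathcal S}\le\alpha\sigma D$ for every $\mathcal S$, and so $\operatorname{tr}\Sigma\le\alpha\sigma D$. Apply Lemma 1 with $\delta=\delta_2$. Apply Lemma 2 with $a=\alpha\sigma$ and $\delta=\delta_3$, for which $\varepsilon=\varepsilon_0$. Adding the two bounds at $P=P(\alpha)$ and $m=\theta^*_{\mathcal S}$ proves (3).

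By the Cauchy–Schwarz inequality, $\operatorname{tr}(\Sigma_{\mathcal S}^{-1})\ge p^2/\operatorname{tr}\Sigma_{\mathcal S}$. The second bound of Lemma 3 then gives

$$\frac{\alpha^2\Gamma\operatorname{tr}(\Sigma_{\mathcal S}^{-1})}{\lambda_{\min}(H_{\mathcal S})}\ge\frac{\alpha\Gamma p^2}{\sigma^2}=\alpha p\,\Gamma^{1/3}.$$

Thus $\varepsilon_0\le\varepsilon_{\mathcal S}$, and hence $\Psi(\varepsilon_0)\le\Psi(\varepsilon_{\mathcal S})$. $\blacksquare$

### 4.5. Proof of Proposition 2

Fix $\mathcal S$ and unroll (2). Each coordinate of $\theta_T$ is a constant plus a sum $\sum_{t<T}X_t$ of independent variables with $|X_t|\le\bar\alpha|u_t|$. Let $d_t$ be the diameter of the support of $X_t$. These diameters add under independent summation, so $\sum_td_t\le D$. Moreover,

$$\operatorname{Var}X_t=\mathbb E[X_t(X_t-\mathbb EX_t)]\le d_t\,\mathbb E|X_t|\le d_t\bar\alpha\sigma.$$

Summing over $t$ and over the coordinates gives $\operatorname{tr}\Sigma_{\mathcal S}\le p\bar\alpha\sigma D$, and the same bound follows for $\operatorname{tr}\Sigma$. Lemmas 1 and 2, with $a=p\bar\alpha\sigma$, now give (5). $\blacksquare$

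## 5. Conclusions

The generalization bound for 𝒰-SGD does not depend on the limiting distribution being close to a Gaussian. It holds because that distribution has variance $\mathcal O(\alpha)$, and a smooth loss has nearly the same generalization gap under two laws with the same mean and small variances. The dynamics enter only through the mean and the trace of the covariance. Lemmas 1 and 2 therefore apply to any other algorithm on $\Theta$ for which these can be controlled.
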